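\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cd}{\mathcal C_{\rm det}}
\newcommand{\Cr}{\mathcal C_{\rm rand}}
\newcommand{\Og}{\mathcal O^{1}}
\newcommand{\Ov}{\mathcal O^{0+1}}

\title{On the complexity of finding stationary points in one dimension:\\
a short proof via distance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chewi, Bubeck and Salim determined, up to constants, how many queries are needed
to find an $\eps$-stationary point of a smooth function on the line, with or
without randomness and with or without function values. We give a short proof of
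their full classification. One inequality, comparing the derivative with a
distance function, yields both first-order upper bounds, and its equality case
supplies all the hard instances. With function values, a loop with a single
update rule suffices. The proof also gives the deterministic first-order
complexity exactly: it is $\lfloor 1/\eps^2+1/2\rfloor$.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a possibly non-convex function whose gradient is
$1$-Lipschitz, and suppose that $f(0)-\inf f\le1$. We call such a function
\emph{admissible}. The task is to find an \emph{$\eps$-stationary point}, meaning
a point $x$ with $\|\nabla f(x)\|<\eps$. Gradient descent (GD) does so with
$O(1/\eps^2)$ gradient queries, and in high dimension no algorithm does
better~\cite{CDHS}.

For $d=1$, Chewi, Bubeck and Salim~\cite{CBS} showed that the answer depends on
whether the algorithm may use randomness and on whether it sees function values.
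Table~\ref{tab} states their classification, which we reprove here.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\textbf{Algorithm} & \textbf{Oracle} & \textbf{Complexity} &
\textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
Deterministic & $f'$ & $\Theta(1/\eps^2)$ &
  Theorem~\ref{thm:det} & Theorem~\ref{thm:det}\\
Randomized & $f'$ & $\Theta(1/\eps)$ &
  Theorem~\ref{thm:rl} & Theorem~\ref{thm:ru}\\
Deterministic & $(f,f')$ & $\Theta(\log(1/\eps))$ &
  Theorem~\ref{thm:vl} & Theorem~\ref{thm:vu}\\
Randomized & $(f,f')$ & $\Theta(\log(1/\eps))$ &
  Theorem~\ref{thm:vl} & Theorem~\ref{thm:vu}
\end{tabular}
\caption{The classification of~\cite{CBS}, and where each bound appears
below.}\label{tab}
\end{table}

\paragraph{Our contributions.}
We compare with the original proof and with the closest later work, by Zhou and
Suzuki~\cite{ZS}. They reprove the classification while extending it to
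higher-order H\"older smoothness, a generality which accounts for some of their
machinery and which we do not attempt.
\begin{itemize}
\item \textbf{One formula for all hard instances.} Each of our hard functions has
derivative $\dist(\cdot,Z)-\eps$ for a closed set $Z$, so smoothness is automatic.
This replaces the separate constructions, by gluing in~\cite{CBS} and by gluing
and mollification in~\cite{ZS}.

\item \textbf{A one-line analysis of random sampling.} The same formula bounds the
derivative of every admissible function from above. Integrating it shows that
uniform sampling works; see~\eqref{eq:measure}. This step takes a covering lemma
and interval-by-interval estimates in~\cite{CBS}, and a piecewise polynomial
approximation of $f'$ followed by importance sampling in~\cite{ZS}.

\item \textbf{One update rule for function values.} The algorithm of~\cite{CBS}
consists of five routines. That of~\cite{ZS} switches between a sign certificate
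and a secant certificate, and ends with an interpolation step. Ours repeatedly
moves to the best of three points, has one invariant, and neither queries nor
estimates a derivative.

\item \textbf{An exact value.} Because the upper and lower bounds use the same
formula, they meet in the deterministic first-order case, at
$\lfloor1/\eps^2+1/2\rfloor$. The leading constants obtained in~\cite{CBS} are
$1/32$ and $2$.
\end{itemize}

\paragraph{Related works.}
The proofs use only calculus and counting, but several ideas in them are borrowed.
Hiding one bump in each period, and answering $-\eps$ to every query of a
deterministic algorithm, both come from~\cite{CBS}; the latter is a resisting
oracle in the sense of~\cite{Nes}. Zhou and Suzuki~\cite{ZS} already replace the
Fano inequality of~\cite{CBS} by counting transcripts, and we only merge their two
counts into one. Charging $O(\eps^2)$ of decrease to each deterministic query is
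also in~\cite{ZS}. Piecewise quadratics like our deterministic instance appear in
the tight analysis of fixed-step GD~\cite{AKZ}.

Our three-point rule is a form of classical direct search~\cite{KLT}. We apply it
after adding the penalty from Ekeland's principle~\cite{Eke}, which plays the role
of the ``unreachable'' points of Hollender and Zampetakis~\cite{HZ}.
Liu~\cite{Liu} also shrinks an interval around a minimizer of a regularized
objective, for weakly convex functions. For progress in fixed dimension $d\ge2$,
see~\cite{HZ,ZSS,ZLS,OPW}.

\paragraph{Conventions and notation.}
Unless stated otherwise, $d=1$ and $0<\eps<1$. At a point $x$, the oracle $\Og$
returns $f'(x)$ and the oracle $\Ov$ returns $(f(x),f'(x))$. We write
$\Cd(\eps;\mathcal O)$ for the least $N$ such that some deterministic algorithm
with at most $N$ queries outputs an $\eps$-stationary point of every admissible
$f$. The output need not have been queried. We define $\Cr$ likewise for
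randomized algorithms that succeed with probability at least $1/2$ on every
admissible $f$, so that $\Cr\le\Cd$. Lebesgue measure is denoted by $|\cdot|$,
and $t_+=\max\{t,0\}$.

\section{Results}

This section describes the constructions and algorithms and states the bounds.
Appendix~\ref{app} proves them.

The normalization loses nothing. If $\nabla f$ is $\beta$-Lipschitz and
$f(0)-\inf f\le\Delta$, the invertible substitution
$f\mapsto f(\sqrt{\Delta/\beta}\,\cdot)/\Delta$ makes $f$ admissible and turns
the accuracy $\eps$ into $\eps/\sqrt{\beta\Delta}$. Our lower bounds also hold in
every dimension, since an algorithm on $\R^d$ can be run on $x\mapsto f(x_1)$.

Our main tool is the following observation.

\begin{lemma}\label{lem}
\emph{(a)} If $f'$ is $1$-Lipschitz and the closed set $Z_f:=\{f'\le-\eps\}$ is
non-empty, then
\begin{equation}\label{eq:env}
f'(x)\le\dist(x,Z_f)-\eps\qquad\text{for all }x\in\R.
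\end{equation}
\emph{(b)} Conversely, for any non-empty closed set $Z\subseteq\R$, the function
\begin{equation}\label{eq:hard}
f_Z(x):=\int_0^x\bigl(\dist(t,Z)-\eps\bigr)\,dt
\end{equation}
has a $1$-Lipschitz derivative, equal to $-\eps$ on $Z$. In particular, no point
of $Z$ is $\eps$-stationary.
\end{lemma}
\begin{proof}
For (a), minimize $f'(x)\le f'(z)+|x-z|\le|x-z|-\eps$ over $z\in Z_f$.
For (b), note that $\dist(\cdot,Z)$ is $1$-Lipschitz and vanishes on $Z$.
\end{proof}

Both first-order algorithms below begin by querying $0$, and stop if it is
$\eps$-stationary. Otherwise they reflect the line if necessary, so that
$0\in Z_f$. This query is included in all counts.

\subsection{Lower bound for randomized first-order algorithms}

Suppose that $\eps=1/(2n)$ for an integer $n$. For $j=1,\dots,n$, remove from the
line one open interval in each period of length $2n$:
\begin{equation}\label{eq:family}
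G_j:=(2j-2,\,2j)+2n\mathbb Z,\qquad f_j:=f_{\R\setminus G_j}.
\end{equation}
The sets $G_j$ are disjoint. To succeed on $f_j$ an algorithm has to find a point
of $G_j$, and every derivative it sees before then equals $-\eps$.

\begin{theorem}\label{thm:rl}
For $0<\eps<1/8$, we have $\Cr(\eps;\Og)\ge1/(16\eps)$.
\end{theorem}

\subsection{A matching randomized algorithm}

A derivative query tests membership in $Z_f$, and the algorithm needs nothing
more.
\begin{quote}
\textsc{SampleAndBisect}. Query $\lceil2/\eps\rceil$ independent uniform points of
$[0,2/\eps]$. Let $b$ be one of them outside $Z_f$; if there is none, give up and
output $0$. Starting from $a=0$, bisect $[a,b]$, keeping $a\in Z_f$ and
$b\notin Z_f$, until $b-a\le\eps$. Output $b$.
\end{quote}

\begin{theorem}\label{thm:ru}
On every admissible $f$, \textsc{SampleAndBisect} outputs an $\eps$-stationary
point with probability at least $1-1/e$. Hence
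$\Cr(\eps;\Og)\le1+\lceil2/\eps\rceil+\lceil\log_2(2/\eps^2)\rceil$.
\end{theorem}

\subsection{Matching bounds for deterministic first-order algorithms}

Against a deterministic algorithm, we put its own queries into $Z$. Each of them
costs $f_Z$ at most $\eps^2$ of decrease. In the other direction, \eqref{eq:env}
shows that points of $Z_f$ spaced $2\eps$ apart each force a decrease of at least
$\eps^2$.

\begin{theorem}\label{thm:det}
For $0<\eps<1$, we have $\Cd(\eps;\Og)=\lfloor1/\eps^2+1/2\rfloor$.
\end{theorem}

\begin{corollary}\label{cor}
In every dimension $d\ge1$, GD with unit step is optimal among deterministic
algorithms that query only gradients, up to a factor $2+o(1)$ as $\eps\to0$.
\end{corollary}

\subsection{Lower bound with zeroth-order information}

We use the family~\eqref{eq:family} again. A query that misses $G_j$ now has two
possible answers instead of one, and nothing else changes.

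\begin{theorem}\label{thm:vl}
For $0<\eps<1/8$, we have
$\Cd(\eps;\Ov)\ge\Cr(\eps;\Ov)\ge\frac14\log_2(1/\eps)$.
\end{theorem}

\subsection{A matching deterministic algorithm with zeroth-order information}

Let $g(x):=f(x)+\frac\eps2|x|$. The penalty is large enough to make $0$ at least
as good as $\pm2/\eps$, yet it changes slopes by at most $\eps/2$.
\begin{quote}
\textsc{BestOfThree}. Start with $x=0$ and $r=2/\eps$. While $r\ge\eps$, halve $r$
and then replace $x$ by a minimizer of $g$ over $\{x-r,\,x,\,x+r\}$. Output $x$.
\end{quote}

\begin{theorem}\label{thm:vu}
On every admissible $f$, \textsc{BestOfThree} outputs an $\eps$-stationary point
using at most $4\log_2(1/\eps)+5$ function values. In particular, this number
bounds $\Cd(\eps;\Ov)$.
\end{theorem}

\section{Conclusion}

The classification of~\cite{CBS} follows from the inequality~\eqref{eq:env}, its
equality case, and a three-point search. Two constants are left undetermined by
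this argument.
\begin{itemize}
\item \textbf{What is the leading constant for randomized first-order algorithms?}
Our proofs place $\eps\,\Cr(\eps;\Og)$ between $1/4-o(1)$ and $2+o(1)$.
\item \textbf{What is it with function values?} Our proofs place both complexities
between $1-o(1)$ and $4+o(1)$ times $\log_2(1/\eps)$.
\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorems~\ref{thm:rl} and~\ref{thm:vl}}

First let $\eps=1/(2n)$. On $[0,2n]$, the graph of $\dist(\cdot,\R\setminus G_j)$
is a single tent of area $1=2n\eps$. Hence $f_j$ has period $2n$. It is admissible
because $f_j(0)=0$ and $f_j(x)\ge-\eps x\ge-1$ on $[0,2n]$. Moreover,
\[
f_j'(x)=-\eps\quad\text{and}\quad f_j(x)\in\{-\eps x,\;1-\eps x\}
\qquad\text{for }x\in[0,2n]\setminus G_j.
\]
By periodicity, a query outside $G_j$ receives one of $q$ answers, from a list
that depends only on the query point. Here $q=1$ for $\Og$ and $q=2$ for $\Ov$.

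Fix the random seed of an algorithm with $N$ queries, and regard its output as one
more query. To succeed on $f_j$, it must hit $G_j$. If the first hit is the $k$-th
query, the earlier answers form one of at most $q^{k-1}$ sequences. Each sequence
determines the $k$-th query, and therefore $j$, since the $G_j$ are disjoint. So
the algorithm succeeds for at most $1+q+\dots+q^N$ indices $j$. Averaging over the
seed, success probability at least $1/2$ on every $f_j$ requires
\begin{equation}\label{eq:count}
n/2\le1+q+\dots+q^N.
\end{equation}

For general $\eps<1/8$, \eqref{eq:count} holds with
$n=\lfloor1/(2\eps)\rfloor\ge4$, because raising $\eps$ to $1/(2n)$ only makes the
task easier. In particular $N\ge1$. For $q=1$ we get
$N\ge n/2-1\ge n/4\ge1/(16\eps)$. For $q=2$ we get $2^{N+2}\ge n+2>1/(2\eps)$, so
$4N\ge N+3>\log_2(1/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:ru}}

Let $G:=[0,2/\eps]\setminus Z_f$, and recall that $0\in Z_f$. If $x\in G$ and $z$
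is the last point of $Z_f$ before $x$, then $(z,x]\subseteq G$, so
$\dist(x,Z_f)\le|G|$. The bound $f(2/\eps)-f(0)\ge-1$ and~\eqref{eq:env} now give
\begin{equation}\label{eq:measure}
1\le\int_0^{2/\eps}\bigl(f'(x)+\eps\bigr)\,dx
\le\int_G\dist(x,Z_f)\,dx\le|G|^2.
\end{equation}
Each sample therefore lands in $G$ with probability at least $\eps/2$, and all of
them miss with probability at most $(1-\eps/2)^{2/\eps}\le1/e$. After a hit, the
bisection takes at most $\lceil\log_2(2/\eps^2)\rceil$ queries and ends with
$-\eps<f'(b)\le f'(a)+\eps\le0$. \qed

\subsection{Proof of Theorem~\ref{thm:det} and Corollary~\ref{cor}}

Let $K:=\lfloor1/\eps^2+1/2\rfloor\ge1$, so that
$(K-\frac12)\,\eps^2\le1<(K+\frac12)\,\eps^2$.

\emph{Lower bound.} Take a deterministic algorithm with $K-1$ queries and answer
$-\eps$ to each of them. Let $x_1,\dots,x_{K-1}$ be the queries and $x_K$ the
output. The point $x_1$ is chosen before any answer, so by passing to the mirror
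image of the algorithm we may assume $x_1\le0$. Put
$Z:=(-\infty,0]\cup\{x_2,\dots,x_K\}$. By Lemma~\ref{lem}(b), the algorithm makes
this same run on $f_Z$, and fails.

It remains to check that $f_Z\ge-1$. For $x\le0$ we have $f_Z(x)=-\eps x\ge0$.
For $t\ge0$,
\[
-f_Z'(t)=\eps-\dist(t,Z)\le(\eps-t)_++\sum_{i=2}^K\bigl(\eps-|t-x_i|\bigr)_+.
\]
The right side is non-negative, and its integral over $t\ge0$ is at most
$\frac12\eps^2+(K-1)\,\eps^2\le1$.

\emph{Upper bound.} Choose $0<h<2\eps$ so close to $2\eps$ that
$D:=K(\eps h-h^2/4)+\eps^2/2>1$. If $0,h,\dots,Kh$ all lay in $Z_f$,
integrating~\eqref{eq:env} would give $f(0)-f(Kh+\eps)\ge D>1$, which is
impossible. So some grid point lies outside $Z_f$. The first one follows a point
of $Z_f$, and thus satisfies $-\eps<f'\le-\eps+h<\eps$. The $K$ queries at
$0,h,\dots,(K-1)h$ identify it.

\emph{The corollary.} The lower bound $K$ holds in every dimension. By the
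standard inequality
\begin{equation}\label{eq:taylor}
f(x+v)-f(x)\le\langle\nabla f(x),v\rangle+\tfrac12\|v\|^2,
\end{equation}
a step $v=-\nabla f(x)$ from a point that is not $\eps$-stationary lowers $f$ by
at least $\eps^2/2$. So GD finds an $\eps$-stationary point within $2/\eps^2+1$
queries. \qed

\subsection{Proof of Theorem~\ref{thm:vu}}

The loop maintains $g(x)\le g(x\pm r)$. This holds at the start, since
$g(\pm2/\eps)=f(\pm2/\eps)+1\ge f(0)=g(0)$. After $r$ is halved, it reads
$g(x)\le g(x\pm2r)$. The best of $x$ and $x\pm r$ is then also the best of the
five points $x$, $x\pm r$, $x\pm2r$. These include its two neighbours at distance
$r$, so the invariant is restored.

At the end $r<\eps$. The invariant and~\eqref{eq:taylor} give, for both signs,
\[
-\frac{\eps r}2\le f(x\pm r)-f(x)\le\pm rf'(x)+\frac{r^2}2,
\]
whence $|f'(x)|\le(\eps+r)/2<\eps$. There are at most $\log_2(2/\eps^2)+1$ rounds.
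Each needs two new values, and $f(0)$ is one more. \qed

\end{document}
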